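# The Approximation Threshold of MAX-3-DICUT and MAX 2-LIN-MOD-3 under the Unique Games Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goemans and Williamson used complex semidefinite programming to approximate the maximum weight of satisfied equations $x_u-x_v\equiv c$ and inequations $x_u-x_v\not\equiv c \pmod 3$. For this problem, MAX 2-LIN-MOD-3, and for its special case MAX-3-DICUT, they obtained every ratio below a constant $\rho=0.793733\ldots$. We strengthen their guarantee to an exact threshold: assuming the Unique Games Conjecture, it is NP-hard to achieve any ratio above $\rho$ for either problem. Unconditionally, the basic semidefinite relaxation has instances with integrality ratio below $\rho+\epsilon$, for every $\epsilon>0$.

The best previous hardness factor for MAX 2-LIN-MOD-3 under the same conjecture was $0.815723\ldots$ (Heilman). Our proof rests on a new Gaussian inequality. It says that, in every dimension, three $120^\circ$ sectors are an optimal rounding at the non-real correlation where the algorithm performs worst.

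## 1 Introduction

Semidefinite programming gives the best known approximation algorithms for many constraint satisfaction problems. Khot's Unique Games Conjecture (UGC) [9] offers an explanation. Under the UGC, the MAX CUT algorithm of Goemans and Williamson [3] is optimal [10, 11], and Raghavendra [13] showed that a semidefinite relaxation is optimal for every such problem. His theorem does not identify the optimal ratio or say whether a given rounding attains it. That usually requires solving an extremal problem in Gaussian space.

In MAX 2-LIN-MOD-3 the input is a list of equations $x_u-x_v\equiv c\pmod 3$ and inequations $x_u-x_v\not\equiv c\pmod 3$ with nonnegative weights, and the aim is to satisfy as much weight as possible. In MAX-3-CUT every constraint has the form $x_u\not\equiv x_v$. In MAX-3-DICUT every constraint has the form $x_v-x_u\equiv1$ and is called an arc $(u,v)$. Let

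$$P(t)=\frac7{24}+\frac3{4\pi^2}\arccos^2(-t)-\frac3{8\pi^2}\arccos^2\Big(t-\frac12\Big),\qquad \rho=\min_{-1/2<t\le1}\frac{P(t)}{\frac13+\frac23t}=0.793733\ldots$$

Goemans and Williamson [4] gave a randomized $(\rho-\epsilon)$-approximation algorithm for MAX 2-LIN-MOD-3, and hence for MAX-3-DICUT. For inequations alone their ratio is $0.836008\ldots$

We prove that, under the UGC, approximating MAX-3-DICUT within $\rho+\epsilon$ is NP-hard for every $\epsilon>0$. Under that assumption $\rho$ is therefore the exact threshold of both problems. The algorithm remains that of [4]; what is new is the matching bound. A proof of the UGC has recently been announced [12]. We do not use it, but it would remove the assumption.

Andersson, Engebretsen and Håstad [1] showed that ratios above $17/18$ are NP-hard for MAX 2-LIN-MOD-3. The work closest to ours is by Heilman [6], who proved the three-candidate Plurality is Stablest conjecture of Khot, Kindler, Mossel and O'Donnell [10] for real correlations in $[-1/2,2/5]$. Under the UGC, he deduced that $0.836008\ldots$ is optimal for MAX-3-CUT and that ratios above $0.815723\ldots$ are hard for MAX 2-LIN-MOD-3. He notes that the best real correlation for the latter problem is about $0.615$, outside his range. Even that case of the conjecture would give only about $0.7964$. To reach $\rho$ we use a non-real correlation, of modulus about $0.638$.

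Our proof compares an arbitrary labeling of Gaussian space with the sector labeling whose complex linear part points in the same direction. The difference in value is a linear loss plus a quadratic gain. We bound the gain by the loss using two families of circles, one rotating the first coordinate and the other rotating all coordinates. This combination, and the inequalities on circles that it needs, are the new ingredients. Several other tools are borrowed. Decomposing noise stability over spheres goes back to Hwang et al. [7]. Rearrangement on circles is used by Heilman [5, 6], and radial estimates through Laguerre matrices of a reciprocal weight appear in [6]. The discretization of the sphere follows Feige and Schechtman [2].

Section 2 collects notation and known facts. Section 3 describes the hard instance and proves the main theorems from two estimates, which are established in Sections 4 and 5. Section 8 of [4] and Section 6 below discuss questions that remain open. The decimal bounds in the proofs come from evaluating elementary functions and rapidly convergent series, and can be checked with a calculator.

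## 2 Preliminaries

Let $\omega=e^{2\pi i/3}$ and $R_3=\{1,\omega,\omega^2\}$. The triangle $\Delta$ with vertex set $R_3$ contains the disc of radius $1/2$ about $0$.

Let $X$ and $W$ be independent standard complex Gaussian vectors, with density $\pi^{-n}e^{-|X|^2}$ on $\mathbb C^n$. Products of complex Hermite polynomials form an orthonormal basis of $L^2$ [8]. Each basis element $H$ has a *degree* $\ell$ and a *charge* $m$, where $H(e^{i\varphi}X)=e^{im\varphi}H(X)$, $\ell\ge|m|$ and $\ell\equiv m\pmod 2$. For $z=re^{i\theta}$,

$$\mathbb E_W H\big(zX+\sqrt{1-r^2}\,W\big)=r^\ell e^{im\theta}H(X).\tag{1}$$

In one variable $xe^{i\varphi}$, the basis elements of charge $k$ are multiples of $x^{|k|}e^{ik\varphi}L_j^{(|k|)}(x^2)$, of degree $|k|+2j$. Here $L_j^{(k)}$ is a Laguerre polynomial.

Let $\sigma(\varphi)$ be the element of $R_3$ nearest to $e^{i\varphi}$, and let $S(X)=\sigma(\arg X_1)$ be the *sector labeling*. Put $z=t+i(1-t)/\sqrt3$, a point on the side of $\Delta$ from $1$ to $\omega$. By Theorem 1 and equation (18) of [4],

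$$\Pr\Big[S\big(zX+\sqrt{1-|z|^2}\,W\big)=S(X)\Big]=P(t),\tag{2}$$

and the same holds for $\bar z$.

We need to locate the minimum that defines $\rho$. The derivative of the ratio has the sign of $\Psi(t)=(t+\frac12)P'(t)-P(t)$. We have $\Psi(t)\to0$ as $t\downarrow-\frac12$, and $\Psi'=(t+\frac12)P''$. The second derivative of $\arccos^2$ is decreasing [4, proof of Lemma 11], so $P''$ is increasing. Hence $\Psi$ changes sign at most once, from negative to positive. Since $\Psi(0.593)<-8\cdot10^{-5}$ and $\Psi(0.5933)>9\cdot10^{-5}$, the minimizer lies in $(0.593,0.5933)$.

From now on $t$ denotes this minimizer, $z=re^{i\theta}$, and $a=r/\sqrt{1-r^2}$. With $s=0.4072$, we have

$$\begin{gathered}0.3768<\theta<0.3773,\qquad r^2\le s,\qquad 0.6859\le a^2\le0.6868,\qquad P(t)\ge0.57836,\\ ts\le0.2416,\qquad r^2\cos2\theta\le0.297,\qquad 0<r^4\cos4\theta\le0.0106,\\ \tfrac{\sqrt\pi}2a\cos\theta\ge0.6823,\qquad 0.2498\le\tfrac12a^2\cos2\theta\le0.2504.\end{gathered}\tag{3}$$

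In particular, $\cos j\theta$ is negative for $5\le j\le12$, and positive for $0\le j\le4$ and $13\le j\le20$.

The *basic relaxation* of MAX-3-DICUT has a real unit vector $b_0$ and, for each vertex $u$, orthogonal vectors $b_{u,0},b_{u,1},b_{u,2}$ with sum $b_0$. For each arc $(u,v)$ the nine numbers $\langle b_{u,i},b_{v,j}\rangle$ must be nonnegative, so that they form a distribution on pairs of labels. The arc contributes its weight times $\sum_i\langle b_{u,i},b_{v,i+1}\rangle$. We normalize the total weight to 1.

We use Raghavendra's theorem [13] in the following form. *Suppose that some instance has relaxation value at least $C$ and optimum at most $C'$. Then, assuming the UGC, for every $\epsilon>0$ it is NP-hard to distinguish instances of optimum at least $C-\epsilon$ from instances of optimum at most $C'+\epsilon$.*

## 3 The Instance and its Analysis

### 3.1 The instance

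Choose $\zeta$ uniformly from $\{z,\bar z\}$, and put an arc from $X$ to $X'=\omega\zeta X+\sqrt{1-r^2}\,W$.

**Theorem 1** *For every $n$ and every measurable $f:\mathbb C^n\to R_3$,*
$$\Pr[f(X')=\omega f(X)]\le P(t).$$
*Equality holds for $f=S$.*

Before proving this, we derive its consequences.

**Theorem 2** *For every $\epsilon>0$ there is an instance of MAX-3-DICUT whose basic relaxation has value at least $\frac13+\frac23t-\epsilon$ and whose optimum is at most $P(t)+\epsilon$.*

**Proof:** Fix a small $\eta>0$ and a large $n$. Partition the unit sphere of $\mathbb C^n$ into finitely many measurable cells of diameter at most $\eta$, and pick a point $y_u$ in each cell $u$. Give the arc $(u,v)$ the probability that $X/|X|\in u$ and $X'/|X'|\in v$. By Theorem 1 the optimum is at most $P(t)$.

By the law of large numbers, $\langle y_v,y_u\rangle$ is within $3\eta$ of $\omega z$ or $\omega\bar z$ on arcs of total weight at least $1-\eta$. Delete the other arcs, which include all loops, and renormalize. The optimum is now at most $P(t)/(1-\eta)$.

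Replace the $y_u$ by unit vectors with Gram matrix $(G+6\eta I)/(1+6\eta)$, where $G$ is the old Gram matrix. On every arc, $\langle y_v,y_u\rangle$ is now a convex combination of $\omega z$ or $\omega\bar z$ and a point of modulus at most $1/2$. It therefore lies in $\Delta$.

Regard complex vectors as real ones, take a unit vector $b_0$ in a new orthogonal direction, and set $b_{u,j}=(b_0+\sqrt2\,\omega^{-j}y_u)/3$. Then

$$\langle b_{u,i},b_{v,j}\rangle=\tfrac19\big(1+2\operatorname{Re}(\omega^{i-j}\langle y_v,y_u\rangle)\big).$$

These vectors are feasible, and each arc has value $\frac13+\frac23\operatorname{Re}(\bar\omega\langle y_v,y_u\rangle)=\frac13+\frac23t+O(\eta)$. A small perturbation makes the weights rational. △

Theorem 2, Raghavendra's theorem and the algorithm of [4] give the main result.

**Theorem 3** *Assume the UGC, and let $\epsilon>0$. It is NP-hard to distinguish instances of MAX-3-DICUT of optimum at least $\frac13+\frac23t-\epsilon$ from those of optimum at most $P(t)+\epsilon$. Consequently MAX-3-DICUT and MAX 2-LIN-MOD-3, which have randomized $(\rho-\epsilon)$-approximation algorithms, are NP-hard to approximate within $\rho+\epsilon$.*

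### 3.2 Functions on a circle

The proof of Theorem 1 needs three lemmas about functions $g:\mathbb R/2\pi\mathbb Z\to\Delta$. Write $g_m$ for the Fourier coefficients of $g$, and write $g=\sum_j\omega^jp_j$ in barycentric coordinates. Congruences are mod 3 from here on. Put

$$c=\frac{3\sqrt3}{2\pi},\qquad L=\frac{2\pi}3.$$

Then $\sigma_m=(-1)^{(m-1)/3}c/m$ for $m\equiv1$, and $\sigma_m=0$ otherwise.

The function $\sigma$ jumps from $\omega^j$ to $\omega^{j+1}$ at $\varphi_j=\pi/3+jL$, and the jump is $\sqrt3\,ie^{i\varphi_j}$. For $d\in[0,L]$ let

$$\chi_j^+(d)=p_j(\varphi_j+d),\qquad\chi_j^-(d)=p_{j+1}(\varphi_j-d),\qquad\chi=\tfrac13\sum_j(\chi_j^++\chi_j^-).$$

These record the labels that have crossed a boundary by an angle $d$. For $h=g-\sigma$, direct substitution gives

$$h_m=\frac{ic}3\sum_je^{i(1-m)\varphi_j}\int_0^L\big(\chi_j^-(d)e^{imd}-\chi_j^+(d)e^{-imd}\big)\,\mathrm dd.\tag{4}$$

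For a function $w$ on $[0,L]$ define $\Lambda_g[w]=2c^2\int_0^L\chi w$. This is linear and monotone in $w$. For $m\equiv1$, (4) gives $|h_m|\le c\int\chi$ and

$$-2\sigma_m\operatorname{Re}h_m=\Lambda_g\Big[\frac{\sin md}m\Big],\qquad|h_m|^2=\Lambda_g\Big[\frac{\sin md}m\Big]+|g_m|^2-\sigma_m^2.\tag{5}$$

On $[0,L]$ we also have

$$\Big|\frac{\sin md}m\Big|\le\sin d,\qquad\text{and}\qquad\frac{\sin md}m\ge-\frac{\sin d}{\sqrt8}\quad\text{if }|m|\ge4.\tag{6}$$

The second bound holds because a negative value requires $d\ge\pi/|m|$, and then $|m|\sin d\ge\sqrt8$.

**Lemma 4** *Let $\tau\ge0$, $v'\ge0$, $v\ge\tau/2$ and $v+\frac34v'\ge\tau/(2c^2)$. Then*
$$\tau|h_0|^2\le\Lambda_g\big[(v+v'(1-\cos d))\sin d\big].$$

**Proof:** Let $w$ be the function in brackets, and let $\eta_j^\pm=\int\chi_j^\pm$. For real $\eta_j$ we have $|\sum\omega^j\eta_j|^2\le\frac32\sum\eta_j^2$. So (4) gives $|h_0|^2\le\frac{c^2}6\sum_{j,\pm}(\eta_j^\pm)^2$. It suffices to prove that $\int\psi w\ge\frac\tau4(\int\psi)^2$ whenever $0\le\psi\le1$. Equivalently, the increasing rearrangement $w^*$ must satisfy

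$$\int_0^\eta\big(w^*(d)-\tau d/2\big)\,\mathrm dd\ge0\qquad(0\le\eta\le L).$$

The condition on $\psi$ is linear and monotone in $w$. We need therefore consider only the two extreme cases $(\tau,v,v')=(2c^2,1,0)$ and $(2,1,\frac43(c^{-2}-1))$. In both, the displayed integral vanishes at $\eta=L$. It is enough to show that the integrand is first nonnegative and then nonpositive.

In the first case $w=\sin d$ is concave, so $w^*$ is concave with $w^*(0)=0$, and we are done.

In the second case $v'=0.616\ldots$ and $w''=-(1+v'-4v'\cos d)\sin d$. On $[0,\pi/2]$ the function $w$ is increasing, and is first convex and then concave. Since $w'(0)=1$ and $w(\pi/2)>\pi/2$, we have $w(d)\ge d$ there. On $[\pi/2,L]$ it is concave, with $w(L)>w(\pi/2)$. Thus $w^*=w$ on $[0,\pi/2]$ and $w^*$ is concave on $[\pi/2,L]$, which gives the required sign pattern. △

Let $g^{[i]}(\varphi)=\frac13\sum_j\omega^{-ij}g(\varphi+jL)$ be the part of $g$ with frequencies $m\equiv i$. We call $g$ *folded* if $g=g^{[1]}$. Note that $g^{[1]}$ always takes values in $\Delta$. Put $Q(g)=\frac34|g_1|^2+|g_{-2}|^2$.

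**Lemma 5** *We have $Q(g)\le c^2$, and $|g_m|\le c$ for $m\equiv1$. If $m\equiv1$ and $|m|\ge4$, then*
$$|g_m|^2-\sigma_m^2\le2.7\,(c^2-|g_1|^2).$$

**Proof:** We may assume that $g$ is folded. Then $g_m=3(p_0)_m$ for $m\equiv1$, where $0\le p_0\le1$ and $\int p_0=L$. Subject to these constraints, the integral of $p_0$ against a given function is maximized by the indicator of a superlevel set. This gives $|g_m|\le\frac3\pi\sin\frac\pi3=c$.

Next regard $Q$ as a quadratic form in $p_0$, and replace $p_0$ by a maximizer of the associated bilinear form against $p_0$. By Cauchy–Schwarz this does not decrease $Q$. So we may take $p_0$ to be the indicator of a superlevel set of a trigonometric polynomial of degree at most 2. Such a set consists of two arcs, one possibly empty, with half-lengths $y+y'=\pi/3$ and with centers at distance $\psi\in[\pi/3,\pi]$. For this set,

$$Q=c^2\,|\sin y+e^{i\psi}\sin y'|^2+\tfrac13c^2\,|\sin2y+e^{2i\psi}\sin2y'|^2.$$

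This is convex in $\cos\psi$. At $\psi=\pi/3$ the arcs merge and $Q=c^2$. At $\psi=\pi$ we get $Q=c^2(1-\eta+4\eta^2)\le c^2$, where $\eta=\sin^2(y-\pi/6)\le\frac14$.

For the last claim, translate $\varphi$ so that $g_1\ge0$. Let $y=\int\chi\sin d=1-g_1/c\in[0,1]$. We have $|h_m|\le cM$, where $M=\min(\int\chi,\frac54)$. Since $\chi\le2$, we have $y\ge2(1-\cos\frac M2)\ge0.2419M^2$. By (5), (6) and $|g_m|\le c$,

$$|g_m|^2-\sigma_m^2\le c^2\min(4.842\,y,\,1)\le2.7c^2y(2-y)=2.7(c^2-|g_1|^2).\qquad△$$

Call nonnegative numbers $(\varepsilon_m)_{m\in\mathbb Z}$ *admissible* if $\varepsilon_1=0.903$, $\varepsilon_{-2}=1$, and the remaining $\varepsilon_m$ sum to at most $0.21$, $0.0565$ and $0.19$ over $m\equiv0$, $1$ and $2$ respectively.

**Lemma 6** *If $g$ takes values in $R_3$ and $(\varepsilon_m)$ is admissible, then*

$$Q(g)+\sum_{m\not\equiv1}\varepsilon_m|g_m|^2\le c^2,\tag{7}$$

$$\sum_m\varepsilon_m|h_m|^2\le\Lambda_g\big[(0.96+\cos d)\sin d\big].\tag{8}$$

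**Proof:** Let $E_k$ be the set of $\varphi$ at which the three numbers $\omega^{-j}g(\varphi+jL)$ take exactly $k$ values, and let $|E_k|$ be its normalized measure. On $E_1$ both $g^{[0]}$ and $g^{[2]}$ vanish. On $E_2$ both have modulus $1/\sqrt3$. On $E_3$ one has modulus 1 and the other vanishes. By Minkowski's inequality,

$$\Big(\sum_{m\not\equiv1}\varepsilon_m|g_m|^2\Big)^{1/2}\le\sqrt{\frac{0.4}3}\,|E_2|+\sqrt{0.21}\,|E_3|\le\frac{2|E_2|}{\pi\sqrt3}+\frac{|E_3|}2=:M.$$

We now construct a folded function $\tilde g$ such that $g^{[1]}\pm\tilde g$ take values in $\Delta$.

- On $E_1$, take $\tilde g=0$.
- On $E_2$ we have $g^{[1]}=(2\omega^j+\omega^k)/3$ with $j\not\equiv k$. Take $\tilde g=\pm(\omega^j-\omega^k)/3$.
- On $E_3$ we have $g^{[1]}=0$. Take $|\tilde g|=\frac12$.

Given an angle $\psi$, choose the signs and phases to maximize $\operatorname{Re}(e^{i\psi+2i\varphi}\tilde g(\varphi))$ at each point. The resulting function is folded. The average of $\operatorname{Re}(e^{i\psi}\tilde g_{-2})$ over $\psi$ equals $M$, so $|\tilde g_{-2}|\ge M$ for some $\psi$. The parallelogram law and Lemma 5 give

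$$Q(g)+M^2\le\tfrac12Q(g^{[1]}+\tilde g)+\tfrac12Q(g^{[1]}-\tilde g)\le c^2,$$

which proves (7).

By (5) and (6), the left side of (8) exceeds the right side by at most $\sum_m\varepsilon_m(|g_m|^2-\sigma_m^2)$. By (7), Lemma 5 and $Q(\sigma)=c^2$, this sum is at most $(0.153-2.7\cdot0.0565)(|g_1|^2-c^2)\le0$. △

### 3.3 The analysis

Let $A$ be the self-adjoint operator with eigenvalue $r^\ell A_m$ in degree $\ell$ and charge $m$, where

$$A_m=\begin{cases}\cos m\theta&\text{if }m\equiv1,\\-\frac12\cos m\theta&\text{otherwise.}\end{cases}$$

By (1), the probability in Theorem 1 is

$$\tfrac13+\tfrac23\operatorname{Re}\mathbb E\big[\bar\omega f(X')\overline{f(X)}\big]=\tfrac13+\tfrac23\langle Af,f\rangle.$$

By (2), it equals $P(t)$ for $f=S$. In particular $\langle AS,S\rangle\ge0.3675$.

Write $X=(xe^{i\varphi},Y)$ with $x\ge0$. For a scalar $W$, let $M_k(b)=\mathbb E\cos(k\arg(b+W))$, and put $w_k(x)=\cos(k\theta)M_k(ax)$. All charges of $S$ are $\equiv1$, so (1) gives $AS=\sum_m\sigma_mw_{|m|}(x)e^{im\varphi}$. By (5), the linear loss from changing $S$ is governed by

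$$C_x(d)=\sum_{k\ge1,\ 3\nmid k}w_k(x)\frac{\sin kd}k.$$

We divide this loss using three weights. Put

$$\kappa=0.108,\qquad Z(x)=xe^{-\kappa x^2},\qquad\xi(x)=\min\big(x,\ e^{4\kappa}Z(x)\big).$$

Let $\alpha=\hat\alpha Z$ and $\beta=\hat\beta Z$. The functions $\hat\alpha\ge\hat\beta$ interpolate the following table linearly, and both equal $0.435$ for $x\ge2$.

| $x$ | 0 | .15 | .4 | .75 | 1 | 1.3 | 1.65 | 2 |
|---|---|---|---|---|---|---|---|---|
| $\hat\alpha$ | .834 | .769 | .682 | .588 | .535 | .483 | .435 | .435 |
| $\hat\beta$ | .062 | .163 | .259 | .334 | .364 | .401 | .417 | .435 |

The next two lemmas are proved in Sections 4 and 5.

**Lemma 7** *For each $x>0$ there are $v,v'$, satisfying the hypotheses of Lemma 4 with $\tau=\alpha(x)-\beta(x)$, such that for all $d\in[0,L]$,*
$$C_x(d)\ge\big[0.033\,\xi(x)+\beta(x)(0.96+\cos d)+v+v'(1-\cos d)\big]\sin d.$$

For $h\in L^2$, let $\Pi h$ be its projection on the span of $X_1,\dots,X_n$. Let $H_{k,m}(x)$ be the mean square, given $x$, of the part of $h$ that has charge $k$ in $X_1$ and total charge $m$.

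**Lemma 8** *There are admissible numbers $(\varepsilon_m)$ such that, for all $n$ and all $h\in L^2$,*
$$\langle Ah,h\rangle\le t\|\Pi h\|^2+\mathbb E\Big[(\alpha-\beta)\sum_mH_{0,m}+\beta\sum_{k,m}\varepsilon_mH_{k,m}\Big].$$

**Proof of Theorem 1:** Suppose that $\langle Af,f\rangle>\langle AS,S\rangle$. The operator $A$ commutes with unitary changes of coordinates, so we may assume that $\Pi f=\mu X_1$ with $\mu\ge0$. Put $h=f-S$. Then $\Pi h=-\delta X_1$, where $\delta=c\sqrt\pi/2-\mu$.

For fixed $x$ and $Y$, consider two functions of $\varphi$: the *slice* $f(xe^{i\varphi},Y)$ and the *orbit* $f(xe^{i\varphi},e^{i\varphi}Y)$. The quantity $\Lambda_g[w]$ is the integral of a function of $(\varphi,g(\varphi))$, and $e^{i\varphi}Y$ has the same law as $Y$. So the mean of $\Lambda_g[w]$ over $Y$ is the same for slices and for orbits. Call it $\Lambda_x[w]$. By (5),

$$-2\operatorname{Re}\langle h,AS\rangle=\mathbb E\,\Lambda_x[C_x],\qquad\delta=\mathbb E[xD(x)],\tag{9}$$

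where $D(x)=\Lambda_x[\sin d]/(2c)$ lies in $[0,2c]$.

We first show that $\delta$ is small. Let $f_m$ be the part of $f$ of total charge $m$. By (3), the eigenvalues of $A$ are at most $0.2416$ in charge 1 and degree at least 3, at most $0.297$ in charge $-2$, and at most $0.0106$ in the other charges $m\equiv1$. For $m\not\equiv1$, the choice (14) of $\varepsilon_m$ in Section 5 makes them at most $\varepsilon_m/3.367\le0.2864\,\varepsilon_m+0.0106$. Using $\|f\|=1$, and applying (7) and $|g_1|\le c$ to the orbits, we obtain

$$\begin{aligned}\langle Af,f\rangle&\le0.352\mu^2+0.0106+0.231\|f_1\|^2+0.2864\Big(\|f_{-2}\|^2+\sum_{m\not\equiv1}\varepsilon_m\|f_m\|^2\Big)\\&\le0.352\mu^2+0.0106+0.3026c^2\ \le\ 0.352\mu^2+0.2176.\end{aligned}$$

Hence $\mu\ge0.6525$ and $\delta\le0.081$.

Next write $\delta=\delta_1+\delta_2$, where $\delta_1=\mathbb E[\xi D]$. The difference $x-\xi$ vanishes for $x\le2$, and is at most $\kappa x(x^2-4)$ otherwise. The variable $x^2$ is exponential with mean 1. Using $D\le2c$, Jensen's inequality and, in the second line, Cauchy–Schwarz, we get

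$$\delta_2\le2c\kappa e^{-4}\int_0^\infty y\sqrt{4+y}\,e^{-y}\,\mathrm dy\le0.0081,$$

$$\delta_2^2\le\delta_1\cdot2c\kappa^2e^{-4}\int_0^\infty y^2\sqrt{4+y}\,e^{-(1-\kappa)y}\,\mathrm dy\le0.0028\,\delta_1.$$

Therefore $\delta^2=\delta_1(\delta+\delta_2)+\delta_2^2\le0.0919\,\delta_1$, and

$$t\|\Pi h\|^2\le0.033\cdot2c\,\delta_1=\mathbb E\,\Lambda_x[0.033\,\xi\sin d].$$

Finally, take $v,v'$ from Lemma 7. Apply Lemma 4 to the slices and (8) to the orbits, and average over $Y$:

$$(\alpha-\beta)\sum_mH_{0,m}\le\Lambda_x\big[(v+v'(1-\cos d))\sin d\big],\qquad\sum_{k,m}\varepsilon_mH_{k,m}\le\Lambda_x\big[(0.96+\cos d)\sin d\big].$$

Substitute the last three bounds in Lemma 8, and then use Lemma 7 and (9). This gives $\langle Ah,h\rangle\le-2\operatorname{Re}\langle h,AS\rangle$. That is, $\langle Af,f\rangle\le\langle AS,S\rangle$, a contradiction. △

## 4 Bounding the Linear Term

This section proves Lemma 7. A hat denotes division by $Z(x)$, and $u=x^2$.

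### 4.1 Radii at most 2

Integration in polar coordinates, followed by Kummer's transformation and integral formula, gives

$$M_k(b)=e^{-b^2}\sum_{j\ge0}\frac{\Gamma(j+k/2+1)}{j!\,(j+k)!}\,b^{2j+k}=\gamma_kb^k\,\mathbb Ee^{-b^2B_k}.$$

Here $\gamma_k=\Gamma(k/2+1)/k!$, and $B_k$ has the beta distribution with parameters $(k/2,k/2+1)$. Thus

$$M_k(ax)/Z(x)=\gamma_ka^kx^{k-1}F_k(u),\qquad F_k(u)=\mathbb Ee^{-u(a^2B_k-\kappa)}.$$

Each $F_k$ is convex, with $F_k(0)=1$. At $x=2$ the series gives

$$F_1(4)\ge0.9325,\qquad0.739\le F_2(4)\le0.74,\qquad F_4(4)\le1,\qquad F_5(4)\le0.56.$$

It also bounds $M_7,M_8,M_{10},M_{11}$ at $b=2a$ by $0.0264$, $0.0110$, $0.0017$ and $0.0006$. Since $M_k\le\gamma_kb^k$, the terms with $k\ge13$ and $3\nmid k$ sum to at most $0.0003$.

We bound the terms $k\ge4$ of $\hat C_x(d)/\sin d$ from below using (6).

- For $k=4$, use $F_4\le1$ and $0<\cos4\theta\le0.064$. The term is at least $-0.0009x^3$.
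- For $k=5$, use $xF_5\le x(1-0.11x^2)\le1.161$ and $|\cos5\theta|\le0.311$. The term is at least $-0.00392x^3$.
- For $k\ge7$, the logarithmic derivative of $M_k(b)$ with respect to $\log b$ is at least $k-2b^2\mathbb EB_k\ge k-b^2>4$. So $M_k(ax)/(x^3Z(x))$ increases on $(0,2]$. These terms sum to at least $-0.04x^3/(8Z(2))\ge-0.00386x^3$.

Hence

$$\hat C_x(d)\ge(\hat w_1+\hat w_2\cos d-0.0087x^3)\sin d\qquad(0<x\le2).\tag{10}$$

To bound $F_1$ and $F_2$ from below, let $V=0.6868B_k-\kappa$. For $k=1,2$ respectively, $\mathbb EV\le0.0637,\ 0.121$ and $\mathbb EV^2\ge0.0335,\ 0.0408$. In both cases $\mathbb EV^3\le0.335\,\mathbb EV^2$. Taylor's formula with integral remainder and Jensen's inequality give

$$F_k(u)\ge\mathbb Ee^{-uV}\ge1-u\,\mathbb EV+\tfrac12u^2\,\mathbb EV^2\,e^{-0.335u/3}.$$

For $u\le4$ the last exponential is at least $0.639$. By (3),

$$\hat w_1\ge0.682-0.0435x^2+0.0073x^4,\qquad\hat w_2\ge0.2498x-0.0303x^3+0.0032x^5.$$

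By convexity, also $0.033\hat\xi=0.033e^{\kappa u}\le0.033+0.0045x^2$.

Now define

$$\hat v'=\hat\beta-\hat w_2,\qquad\hat v=\hat w_1+\hat w_2-0.0087x^3-0.033\hat\xi-1.96\hat\beta.$$

Then (10) is exactly the inequality of Lemma 7, and it remains to verify the hypotheses of Lemma 4.

We have $\hat w_2\le0.2504x(1-x^2/16)\le0.27\sqrt x$. By (12) below, $\hat\beta\ge\sqrt x/3.3$. So $v'\ge0$.

Since $1/(2c^2)<0.732$, the other two hypotheses follow from

$$\Phi_1:=0.649+0.2498x-0.048x^2-0.039x^3+0.0073x^4+0.0032x^5\ \ge\ 0.5\hat\alpha+1.46\hat\beta,$$

$$\Phi_2:=0.649+0.0624x-0.048x^2-0.0163x^3+0.0073x^4+0.0008x^5\ \ge\ 0.732\hat\alpha+0.478\hat\beta.$$

The next table gives the values at the nodes, with left sides rounded down and right sides rounded up.

| $x$ | 0 | .15 | .4 | .75 | 1 | 1.3 | 1.65 | 2 |
|---|---|---|---|---|---|---|---|---|
| $\Phi_1$ | .649 | .685 | .738 | .795 | .822 | .839 | .848 | .863 |
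| right side | .508 | .623 | .720 | .782 | .799 | .827 | .827 | .853 |
| $\Phi_2$ | .649 | .657 | .665 | .664 | .655 | .637 | .611 | .593 |
| right side | .641 | .641 | .624 | .591 | .566 | .546 | .518 | .527 |

Each $\Phi_i''$ is convex on $[0,2]$ and at most $0.3$ at both ends. So between consecutive nodes, $\Phi_i$ lies at most $0.3\cdot0.35^2/8<0.005$ below its chord. The right sides are linear there, and every margin in the table is at least $0.008$. This proves Lemma 7 for $x\le2$.

### 4.2 Radii larger than 2

Put $\Omega=\min(1,Z(x)/Z(2))$. We show that

$$C_x(d)\ge\Omega\,\big(C_2(d)-0.024\sin d\big)\qquad(x\ge2).\tag{11}$$

With $b=ax$, the density of $\arg(b+W)$ is $q=q_0+q_1$, where

$$q_0(\psi)=\frac{e^{-b^2}}\pi\int_0^\infty ye^{-y^2-2by|\cos\psi|}\,\mathrm dy,\qquad q_1(\psi)=\frac b{\sqrt\pi}(\cos\psi)_+\,e^{-b^2\sin^2\psi}.$$

Let $I(\psi)=\int_{\psi-d}^{\psi+d}q$. Expanding $q$ in its Fourier series shows that

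$$C_x(d)=\tfrac\pi6\big[2I(\theta)-I(\theta+L)-I(\theta-L)\big].$$

Split $C_x=C_x^0+C_x^1$ according to $q=q_0+q_1$.

The function $q_0$ is even, has period $\pi$, increases on $[0,\pi/2]$, and lies between $0$ and $e^{-b^2}/(2\pi)$. Of the three centers $\theta$ and $\theta\pm L$, the one nearest to $\pi\mathbb Z$ is $\theta$. So $C_x^0\le0$ for $d\le\pi/2$. As $C_x^0$ is odd and has period $\pi$ in $d$, it vanishes at $0$ and $\pi/2$ and is nonnegative on $[\pi/2,L]$. Its derivative has modulus at most $e^{-b^2}/3$, so

$$|C_x^0(d)|\le\tfrac13e^{-b^2}\min\big(d,|d-\tfrac\pi2|\big)\le0.024\,\Omega\sin d.$$

Considering $d\le\pi/2$ and $d\ge\pi/2$ separately, we get $C_x^0\ge\Omega(C_2^0-0.024\sin d)$.

For $q_1$, let $J_x(d)=\int_{\theta-d}^{\theta+d}q_1$, and let $T_x(d)$ be the rest of the mass of $q_1$ on $[-\pi/2,\pi/2]$. Since $L-\theta>\pi/2$ and $\theta+2L<3\pi/2$, we have

$$\tfrac6\pi C_x^1(d)=2J_x(d)-T_x(L-d)=J_x(d)+J_x(L-d)-T_x(d).$$

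One of $d$ and $L-d$ is at least $\pi/3$. So (11) follows if $J_x\ge\Omega J_2$ on $[0,L]$ and $T_x\le\Omega T_2$ on $[\pi/3,L]$.

For $d\ge\pi/3$, the angles counted by $T_x(d)$ have $|\psi|\ge\pi/3-\theta$, so $a^2\sin^2\psi\ge\frac14$. At these angles, passing from radius 2 to radius $x$ multiplies $q_1$ by at most $\frac x2e^{-(x^2-4)/4}\le\Omega$.

For $d\ge\theta$, the substitution $y=b\sin\psi$ shows that $J_x(d)$ increases with $x$. For $d<\theta$,

$$J_x(d)=\frac b{\sqrt\pi}\int_{\sin(\theta-d)}^{\sin(\theta+d)}e^{-b^2y^2}\,\mathrm dy.$$

The derivative of $-\log(J_x/b)$ with respect to $b^2$ is a mean of $y^2$ under a decreasing density. It is at most the uniform mean, which is

$$\sin^2\theta\cos^2d+\tfrac13\cos^2\theta\sin^2d\le\tfrac13\sin^22\theta\le\kappa/a^2.$$

So $J_x(d)/Z(x)$ increases with $x$. This proves (11).

At $x=2$ we have $\hat w_1\ge0.636$, $0.369\le\hat w_2\le0.371$ and $0.024/Z(2)\le0.0185$. Also $\max Z\le1.006\,Z(2)$, so $\Omega Z(2)\ge0.994\,Z(x)$. By (10) and (11),

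$$\hat C_x(d)\ge0.994\,(0.546+0.37\cos d)\sin d\ge\big[0.051+0.435(0.96+\cos d)\big]\sin d.$$

For $x\ge2$ we have $0.033\hat\xi<0.051$ and $\hat\alpha=\hat\beta=0.435$. So Lemma 7 holds with $v=v'=0$. △

## 5 Bounding the Quadratic Term

The table defining the weights was chosen so that

$$\hat\alpha\ge\frac1{1.2+0.67x},\qquad\hat\beta\ge\frac{\sqrt x}{2.45+0.3x^{3/2}}.\tag{12}$$

The first right side is convex and decreasing, so that bound need only be checked at the nodes. The second has maximum less than $0.435$, and it is concave on $[0,2]$ because its derivative

$$\frac{2.45-0.6x^{3/2}}{2\sqrt x\,(2.45+0.3x^{3/2})^2}$$

decreases there. On the seven intervals of the table, $\hat\beta$ lies above its tangents at $x=0.09$, $0.25$, $0.5625$, $1$, $1$, $1.69$ and $1.69$ respectively. With $u=x^2$, (12) says that

$$1/\alpha\le e^{\kappa u}(1.2u^{-1/2}+0.67),\qquad1/\beta\le e^{\kappa u}(2.45u^{-3/4}+0.3).$$

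Fix $k\ge0$. Let $\mathsf L_j$ be the normalized Laguerre polynomials for the probability measure $u^ke^{-u}\,\mathrm du/k!$. Let $\mathsf D$ be the operator that multiplies $\mathsf L_j$ by $s^j$. Let $\mathsf D'$ multiply $\mathsf L_j$ by $s^{j-1}$ for $j\ge1$ and annihilate $\mathsf L_0$. For a positive function $V$, put

$$\|V\|_k=\|\mathsf D^{1/2}V\mathsf D^{1/2}\|=\|V^{1/2}\mathsf DV^{1/2}\|,$$

and define $\|V\|_k'$ in the same way from $\mathsf D'$. Both quantities are monotone and subadditive in $V$, and

$$\langle\mathsf DF,F\rangle\le\|V\|_k\,\langle F/V,F\rangle,\qquad\langle\mathsf D'F,F\rangle\le\|V\|_k'\,\langle F/V,F\rangle.\tag{13}$$

Let $\lambda\in(1.1351,1.1352)$ solve $(1-1/\lambda)(1-s\lambda)=\kappa(1-s)$.

**Lemma 9** *The quantities $\|1/\alpha\|_0$ and $\|1/\beta\|_1$ are at most $3.367$. The quantities $\|1/\alpha\|_0'$ and $\|1/\beta\|_1'$ are at most $3.72$. For $k\ge2$,*
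$$\|1/\beta\|_k\le N_k:=\lambda^{k+1}(2.91k^{-3/4}+0.3).$$

**Proof:** We first remove the exponential factor. By the Hille–Hardy formula [14], the kernel of $\mathsf D$, transferred to $L^2(\mathrm du)$, is

$$\mathcal K_s(u,u')=\frac{s^{-k/2}}{1-s}\exp\Big(-\frac{(1+s)(u+u')}{2(1-s)}\Big)\,I_k\Big(\frac{2\sqrt{suu'}}{1-s}\Big),$$

where $I_k$ is the modified Bessel function. Put $\tilde s=s\lambda^2\le0.525$ and $\nu=(1-\tilde s)/(\lambda(1-s))\le0.7065$. The equation for $\lambda$ gives

$$e^{\kappa(u+u')/2}\,\mathcal K_s(u,u')=\lambda^{k+1}\nu\,\mathcal K_{\tilde s}(\nu u,\nu u').$$

So $e^{\kappa u/2}\mathsf De^{\kappa u/2}$ has eigenvalues $\lambda^{k+1}\tilde s^{\,j}$. Moreover, $\|e^{\kappa u}u^{-p}\|_k$ equals $\lambda^{k+1}\nu^p$ times the value of $\|u^{-p}\|_k$ computed with $\tilde s$ in place of $s$.

Next we treat the powers, for $0<p<1$. Write $[y]_n=y(y+1)\cdots(y+n-1)/n!$. The identity $L_j^{(k)}=\sum_n[p]_{j-n}L_n^{(k-p)}$ gives

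$$\langle u^{-p}\mathsf L_i,\mathsf L_j\rangle=\frac{\Gamma(k+1-p)}{k!}\,G_{ij},\qquad G_{ij}=\frac{\sum_{n\le\min(i,j)}[p]_{i-n}[p]_{j-n}[k+1-p]_n}{\sqrt{[k+1]_i\,[k+1]_j}}.$$

The entries are positive. Since $[p]_n$ decreases in $n$, $G_{ij}$ decreases in $i$ for $i\ge j$. Also $G_{jj}=\mathbb E[p]_N$, where $N$ is binomial with $j$ trials and a success probability drawn from the beta distribution with parameters $(p,k+1-p)$. So $G_{jj}$ decreases in $j$. Together with Cauchy–Schwarz, these facts give $G_{ij}\le G_{\min(i,J),\min(j,J)}$ for every $J$.

We may therefore apply the Schur test with a positive vector $y$ that is constant from index $J$ on. The norm of the matrix $(\tilde s^{(i+j)/2}G_{ij})$ is at most

$$\max_{i\le J}\ \frac1{y_i}\sum_{j\le J}G_{ij}\pi_jy_j,$$

provided that $\pi_j\ge\tilde s^{\,j}$ for $j<J$ and $\pi_J\ge\tilde s^J/(1-\tilde s)$.

For $(k,p)=(0,\frac12)$ and $(1,\frac34)$ respectively, the entries with $i,j\le3$, rounded up, are

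$$\begin{pmatrix}1&.5&.375&.313\\.5&.75&.438&.344\\.375&.438&.641&.399\\.313&.344&.399&.575\end{pmatrix},\qquad\begin{pmatrix}1&.531&.379&.301\\.531&.907&.584&.450\\.379&.584&.847&.597\\.301&.450&.597&.804\end{pmatrix}.$$

Take $(\pi_j)=(1,.525,.276,.305)$. The vectors $y=(1,.69,.535,.45)$ and $y=(1,.82,.66,.55)$ give the bounds $1.281$ and $1.349$. Hence

$$\|1/\alpha\|_0\le\lambda\big(1.2\cdot1.281\sqrt{\pi\nu}+0.67\big)<3.367,$$

$$\|1/\beta\|_1\le\lambda^2\big(2.45\cdot1.349\,\Gamma(\tfrac54)\,\nu^{3/4}+0.3\big)<3.367.$$

For $k\ge2$ and $p=\frac34$, take $J=1$ and $y=(1,1)$. Since $G_{01}=p/\sqrt{k+1}\le0.434$ and $G_{11}\le1$, the bound is $1.54$. Together with $\Gamma(k+\frac14)/k!\le k^{-3/4}$, this gives $N_k$.

For the primed quantities we work with $s$ itself. Delete the first row and column of each matrix, and take $(\pi_j)=(1,.4072,.28)$. The vectors $(1,.76,.61)$ and $(1,.83,.68)$ give

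$$\|u^{-1/2}\|_0'\le0.95\sqrt\pi,\qquad\|u^{-3/4}\|_1'\le1.191\,\Gamma(\tfrac54).$$

The positive operator $s\,e^{\kappa u/2}\mathsf D'e^{\kappa u/2}$ is obtained from $e^{\kappa u/2}\mathsf De^{\kappa u/2}$ by subtracting a positive rank-one operator of trace $(1-\kappa)^{-k-1}$. By interlacing, its eigenvalue of index $j\ge0$ is at least $\lambda^{k+1}\tilde s^{\,j+1}$. Comparing traces, its largest eigenvalue is at most $\lambda^{k+1}(1+\tilde s)-(1-\kappa)^{-k-1}$. It follows that $\|e^{\kappa u}\|_0'\le1.5$ and $\|e^{\kappa u}\|_1'\le1.74$.

Finally, the inequality $1-e^{-y}\le y/(1+y/2)$ implies

$$e^{\kappa u}u^{-1/2}\le u^{-1/2}+0.233e^{\kappa u},\qquad e^{\kappa u}u^{-3/4}\le u^{-3/4}+0.128e^{\kappa u}.$$

By subadditivity,

$$\|1/\alpha\|_0'\le1.2\cdot0.95\sqrt\pi+1.5\,(0.67+1.2\cdot0.233)<3.72,$$

$$\|1/\beta\|_1'\le2.45\cdot1.191\,\Gamma(\tfrac54)+1.74\,(0.3+2.45\cdot0.128)<3.72.\qquad△$$

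**Proof of Lemma 8:** For $j\ge2$ let $K_j=\max(3.367,N_j)$. The sequence $N_j$ is log-convex, with $N_2<3$ and $N_{10}<3.3$. So $K_j=3.367$ for $j\le10$. Also $K_{11}\le3.59$, $K_{12}\le3.91$, and

$$r^jK_j\le0.01246\cdot0.7244^{\,j-13}\qquad(j\ge13).$$

Set $\varepsilon_1=0.903$ and $\varepsilon_{-2}=1$. For every other $m$, set $\varepsilon_m=0$ if $A_m\le0$, and otherwise

$$\varepsilon_m=A_m\,r^{|m|}K_{|m|}.\tag{14}$$

We check that these numbers are admissible. For $m\equiv1$, only $m=4$ and $|m|\ge13$ contribute. Since $\cos13\theta\le0.2$ and $\cos14\theta\le0.54$, their sum is at most

$$0.0106\cdot3.367+0.01246\Big(0.2+0.54\cdot0.7244+\frac{0.7244^3+0.7244^4}{1-0.7244^3}\Big)<0.0565.$$

For $m\not\equiv1$, only $5\le|m|\le12$ and $|m|\ge21$ contribute. The second range adds less than $0.002$ to each residue class. For $j=5,\dots,12$ the numbers $r^j|\cos j\theta|$ are at most

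$$.0329,\quad.0432,\quad.0379,\quad.0273,\quad.0171,\quad.0091,\quad.0039,\quad.0009.$$

So the classes $m\equiv0$ and $m\equiv2$ have sums at most

$$3.367\cdot0.0603+3.91\cdot0.0009+0.002<0.21,$$

$$\tfrac12\,(3.367\cdot0.1072+3.59\cdot0.0039)+0.002<0.19.$$

Now expand $h$ in the characters $e^{ik\varphi}$ and in the Hermite basis of $Y$. Both sides of the claimed inequality are sums over these components. So we may assume that

$$h=F(x^2)\,\frac{x^{|k|}}{\sqrt{|k|!}}\,e^{ik\varphi}H(Y)$$

for a single basis element $H$. Let $m$ be the total charge, and let $\ell=|k|+\deg H$, so that $\ell\ge\max(|k|,|m|)$. Then

$$\langle Ah,h\rangle=A_mr^\ell\sum_jr^{2j}|\langle F,\mathsf L_j\rangle|^2.$$

Let $w=\alpha$ if $k=0$, and $w=\beta$ otherwise. Since $\varepsilon_m\alpha\le\alpha-\beta+\varepsilon_m\beta$, it suffices to bound $\langle Ah,h\rangle-t\|\Pi h\|^2$ by $\varepsilon_m\langle wF,F\rangle$. This is immediate if $A_m\le0$.

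The sequence $r^jN_j$ is decreasing and $K_j$ is nondecreasing. So Lemma 9 gives $r^\ell\|1/w\|_{|k|}\le r^jK_j$ whenever $2\le j\le\ell$. We apply (13) in the three remaining cases.

- If $|m|\ge2$, take $j=|m|$. The constant is $A_mr^{|m|}K_{|m|}\le\varepsilon_m$. For $m=-2$ this uses $0.297\cdot3.367<1$.
- If $m=1$ and $\ell\ge3$, take $j=3$. The constant is at most $0.2416\cdot3.367<0.903$.
- If $m=1$ and $\ell=1$, then $k\in\{0,1\}$ and the first term of the sum is $t\|\Pi h\|^2$. The rest is at most $ts\langle\mathsf D'F,F\rangle$. The constant is at most $0.2416\cdot3.72<0.903$. △

## 6 Extensions

The hardness in Theorem 3 applies to every problem that contains MAX-3-DICUT. Examples are systems that also allow equations $x_u+x_v\equiv c\pmod 3$, and unique games with three labels. We do not know whether the ratio $\rho$ can be achieved for these. They are not invariant under adding a constant to all variables, so a rounding must take account of the marginal distribution of each label.

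Theorem 1 concerns only the correlation that determines $\rho$. Extending it along the side of $\Delta$ would determine the best achievable value for other values of the optimum. Our estimates have little room to spare, and correlations close to 1 seem to need a different argument. We make no claim about the Plurality is Stablest conjecture for real correlations above $2/5$.

## References

[1] G. Andersson, L. Engebretsen, and J. Håstad. A new way of using semidefinite programming with applications to linear equations mod $p$. *Journal of Algorithms*, 39:162–204, 2001.

[2] U. Feige and G. Schechtman. On the optimality of the random hyperplane rounding technique for MAX CUT. *Random Structures and Algorithms*, 20:403–440, 2002.

[3] M. X. Goemans and D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM*, 42:1115–1145, 1995.

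[4] M. X. Goemans and D. P. Williamson. Approximation algorithms for MAX-3-CUT and other problems via complex semidefinite programming. *Journal of Computer and System Sciences*, 68:442–470, 2004. Numbering follows the manuscript of July 24, 2002.

[5] S. Heilman. Three candidate plurality is stablest for correlations at most 1/10. arXiv:2306.03312, 2023.

[6] S. Heilman. Sharp hardness for MAX-3-CUT and Quantum MAX-CUT. arXiv:2608.00333, 2026.

[7] Y. Hwang, J. Neeman, O. Parekh, K. Thompson, and J. Wright. Unique Games hardness of Quantum Max-Cut, and a conjectured vector-valued Borell's inequality. In *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*, 2023.

[8] K. Itô. Complex multiple Wiener integral. *Japanese Journal of Mathematics*, 22:63–86, 1952.

[9] S. Khot. On the power of unique 2-prover 1-round games. In *Proceedings of the 34th ACM Symposium on Theory of Computing*, pages 767–775, 2002.

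[10] S. Khot, G. Kindler, E. Mossel, and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM Journal on Computing*, 37:319–357, 2007.

[11] E. Mossel, R. O'Donnell, and K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. *Annals of Mathematics*, 171:295–341, 2010.

[12] OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, September 2026.

[13] P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? In *Proceedings of the 40th ACM Symposium on Theory of Computing*, pages 245–254, 2008.

[14] G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, fourth edition, 1975.
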